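# How Many Readings Does a Report Need? On Case Independence in Multi-source Belief Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that sources of unknown expertise report on $m$ cases. Singleton and Booth showed that, for each of their three expertise-maximising operators, the propositional beliefs about a case can be obtained by weakening its reports and conjoining the results. They asked whether the weakening can be chosen independently of the case. We show that it cannot, and measure how much dependence is needed. For these operators $\lceil m/2\rceil$ different weakenings of each report always suffice. With one ordinary source and $m(m-1)$ propositional variables, $\lfloor m/2\rfloor$ can be necessary. We then consider all operators without prior knowledge that minimise a sum of scores depending on expertise but not on cases or their true states. If such an operator is anonymous and accepts the reports of uncontested sources, case independence fails as soon as there are two ordinary sources and three cases. Moreover, with two ordinary sources and $O(\log\log m)$ variables, there is one input on which every such operator needs $(1/4-o(1))m$ weakenings of some report.

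## 1 Introduction

Two doctors examine three patients for condition X. Dr. A diagnoses X in the first patient and rules it out in the second. Dr. B says the opposite about both. For the third patient, both diagnose X. The doctors cannot both be experts on X, but an optimistic observer will believe that one of them is. Not knowing which, she suspends judgement on the first two patients and believes that the third has X.

Can her beliefs be explained by deciding, once and for all, how much of each statement to accept? Dr. A's diagnosis of X must be discarded, since she draws no conclusion from it for the first patient. Dr. B's must be discarded too, on account of the second patient. This leaves nothing to support her belief about the third. At least one statement must therefore be *read* differently for different patients, although expertise does not vary between patients.

The setting is that of Singleton and Booth (2022), henceforth SB. Adapting selective revision (Fermé and Hansson 1999), they call an operator *selective* if its propositional beliefs about each case are generated by weakenings of the reports on that case. They prove that their operators var-based-cond, part-based-cond and excess-min are selective. They also characterise the operators whose weakenings can be made case independent, by a postulate called *H-Boundedness*, and leave open whether the three operators satisfy it.

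Once formalised, the example gives a negative answer. On its own it says little about the size or the cause of the failure. Two or three readings of each statement might always be enough, or a better choice of scores might remove the problem. We rule out the first possibility, and rule out the second for a broad class of operators.

**Contribution.** Let $m$ be the number of cases. First, we determine how far SB's selectivity result can be strengthened for their three operators. Any two cases can share their readings, so $\lceil m/2\rceil$ readings suffice (Theorem 1). Given one ordinary source and $m(m-1)$ variables, $\lfloor m/2\rfloor$ can be necessary (Theorem 2). The bounds coincide for even $m$.

Second, we prove an impossibility result for *additive* operators. These have no prior knowledge, and score the sources' expertise without regard to the cases or their true states. With at least two ordinary sources and three cases, no additive operator is at once anonymous, willing to accept uncontested reports, and case independent (Theorem 3). None of these conditions can be dropped.

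Third, we make the impossibility quantitative. With two ordinary sources and $O(\log\log m)$ variables, every anonymous additive operator that accepts uncontested reports needs $(1/4-o(1))m$ readings of some statement. On the same input, no three among $m-o(m)$ of the cases can share their readings (Theorem 4).

**Paper outline.** Section 2 recalls the framework. Section 3 states the problem and gives the upper bound. Section 4 treats the three concrete operators, and Section 5 the general class. Related work is discussed in Section 6, and Section 7 concludes. Proofs are collected in the appendix.

## 2 The Framework

**Reports.** Fix finite sets $\mathcal S$ of sources, $\mathcal C$ of cases and $\mathcal P\neq\emptyset$ of propositional variables, and put $m=|\mathcal C|$. One source, $*$, is completely reliable; the others are *ordinary*. Let $\mathcal V$ be the set of valuations over $\mathcal P$. We identify a formula with its set of models. In our constructions each set is represented by one fixed formula.

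A *report* is a triple $\langle i,c,\varphi\rangle$ with $i\in\mathcal S$, $c\in\mathcal C$ and $\emptyset\ne\varphi\subseteq\mathcal V$. We call the pair $\langle i,\varphi\rangle$ a *claim*. For a finite sequence $\sigma$ of reports, $\sigma{\upharpoonright}c$ is the set of claims made in case $c$. The sequence is *$*$-consistent* if in each case the claims of $*$ have a common model.

**Expertise.** A *profile* $\Pi$ gives each source $i$ a partition $\Pi_i$ of $\mathcal V$, whose cells consist of valuations that $i$ cannot tell apart. The partition $\Pi_*$ is always the *unit* partition into singletons. Write $\Pi_i[\varphi]$ for the union of the cells that meet $\varphi$. Source $i$ has expertise on $\varphi$ if $\Pi_i[\varphi]=\varphi$, and the claim $\langle i,\varphi\rangle$ is *sound* at $v$ if $v\in\Pi_i[\varphi]$. A true claim is always sound. The valuations at which all claims in case $c$ are sound form the set

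$$Z^\sigma_c(\Pi)=\bigcap_{\langle i,\varphi\rangle\in\sigma\upharpoonright c}\Pi_i[\varphi],$$

where an empty intersection is $\mathcal V$. Call $\Pi$ *feasible* for $\sigma$ if $Z_c^\sigma(\Pi)\neq\emptyset$ for every $c$. A $*$-consistent sequence has a feasible profile: give each ordinary source the partition $\{\mathcal V\}$.

A *world* consists of a profile $\Pi$ and a valuation $v_c$ for each case. Let $\mathcal X_\sigma$ be the set of worlds with $v_c\in Z^\sigma_c(\Pi)$ for all $c$.

**Operators.** An operator maps $\sigma$ to a knowledge set $K^\sigma_c$ and a belief set $B^\sigma_c$ for each case. These may contain statements about expertise, but we only need the propositional beliefs. Let $M^\sigma_c\subseteq\mathcal V$ be the set of their models. We omit the superscript $\sigma$ when it is clear.

**Definition 1.** An operator is *profile-based* if each $\sigma$ has a set $\mathcal O_\sigma$ of feasible profiles, non-empty when $\sigma$ is $*$-consistent, such that:

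- $K_c^\sigma$ consists of the formulas true at $c$ in all worlds of $\mathcal X_\sigma$;
- $B^\sigma_c$ consists of the formulas true at $c$ in all worlds of $\mathcal X_\sigma$ whose profile lies in $\mathcal O_\sigma$.

Such an operator has no prior knowledge, and

$$M^\sigma_c=\bigcup_{\Pi\in\mathcal O_\sigma}Z^\sigma_c(\Pi). \tag{1}$$

**Definition 2.** A profile-based operator is *additive* if there are real-valued functions $r_0$ and $\delta$ such that $\mathcal O_\sigma$ consists of the feasible profiles minimising

$$r_\sigma(\Pi)=r_0(\Pi)+\sum_{\langle i,c,\varphi\rangle\in\sigma}\delta(\Pi,i,\varphi).$$

Repeated reports are counted with multiplicity. We call the profiles in $\mathcal O_\sigma$ *optimal*.

This is SB's score-based construction with real scores allowed and with two restrictions. Only unsound reports have infinite score, and finite scores depend neither on the case nor on the valuations of the world.

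**Example 1.** SB's concrete operators are additive.

- For var-based-cond, $\delta=0$ and $r_0(\Pi)$ counts the pairs $(i,p)\in\mathcal S\times\mathcal P$ such that $i$ lacks expertise on $p$.
- For part-based-cond, $\delta=0$ and $r_0(\Pi)=\sum_i(|\mathcal V|-|\Pi_i|)$.
- For excess-min, $r_0=0$ and $\delta(\Pi,i,\varphi)=|\Pi_i[\varphi]\setminus\varphi|$.

We call these *the three operators*. SB's baseline operator weak-mb is also additive, with $r_0=\delta=0$.

More generally, take any elementary conditioning operator in SB's sense that satisfies their basic postulates, has no prior knowledge and satisfies *Refinement*. Its possible worlds are $\mathcal X_\sigma$ (SB, Proposition 3 and Lemma 1). By *Refinement*, worlds with the same profile are equally plausible. So it is additive, with $\delta=0$.

## 3 The Problem

Fix an operator and a $*$-consistent sequence $\sigma$.

**Definition 3.** A *selection* for $\sigma$ assigns to each report $\langle i,c,\varphi\rangle$ in $\sigma$ a set $f(i,c,\varphi)$ with $\varphi\subseteq f(i,c,\varphi)\subseteq\mathcal V$, so that

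$$M_c=\bigcap_{\langle i,\varphi\rangle\in\sigma\upharpoonright c}f(i,c,\varphi)\qquad\text{for every } c\in\mathcal C.$$

The set $f(i,c,\varphi)$ is the *reading* of the claim $\langle i,\varphi\rangle$ in case $c$. A selection is *uniform* on $J\subseteq\mathcal C$ if each claim has at most one reading among the cases in $J$. The *case dependence* $\operatorname{dep}(\sigma)$ is the least $\rho$ such that some selection gives every claim at most $\rho$ distinct readings.

In these terms, an operator is selective when every $*$-consistent $\sigma$ has a selection. This gives the trivial bound $\operatorname{dep}(\sigma)\le m$. It is *case-independent-selective* when $\operatorname{dep}(\sigma)\le1$ for all such $\sigma$. SB (Theorem 4) show that a model-based operator, and in particular a profile-based one, has the latter property exactly when it satisfies the following postulate. We state it in terms of models.

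> **H-Boundedness.** Let $\sigma$ be $*$-consistent, $c\in\mathcal C$ and $H\subseteq\mathcal C$. If $v\in M_d$ for all $d\in H$, and every claim in $c$ that is false at $v$ is also made in some case of $H$, then $v\in M_c$.

Our problem is to find how large $\operatorname{dep}(\sigma)$ can be. Note that a selection may be tailored to the whole sequence, and that its readings are arbitrary consequences of the reports. All our lower bounds rest on the following observation.

**Lemma 1.** *Let $f$ be a selection for $\sigma$, and suppose $v\notin M_c$. Then some claim in $c$ is false at $v$ and has this property: $v\notin M_d$ for every case $d$ in which the claim is made and has the same reading as in $c$.*

The trivial bound can always be halved.

**Theorem 1.** *Take a profile-based operator, a $*$-consistent sequence $\sigma$, and any partition of $\mathcal C$ into groups of at most two cases. Some selection for $\sigma$ is uniform on every group. Consequently $\operatorname{dep}(\sigma)\le\lceil m/2\rceil$.*

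The proof uses the fact that $v\in M_d$ is witnessed by a single profile, which makes all claims in $d$ sound at $v$. For two cases $d,d'$ the witnesses may differ. The constructions below exploit this.

## 4 The Concrete Operators

For SB's operators, arbitrary pairing is essentially the best possible strategy.

**Theorem 2.** *Suppose $m\ge2$, there is an ordinary source, and $|\mathcal P|\ge m(m-1)$. There is a sequence $\sigma$, all of whose reports come from one ordinary source, such that*

$$\operatorname{dep}(\sigma)\ge\lfloor m/2\rfloor$$

*for each of var-based-cond, part-based-cond and excess-min. Indeed, under every selection some claim is made in exactly $\lfloor m/2\rfloor$ cases and has a different reading in each of them.*

Thus the worst case is exactly $m/2$ for even $m$, and is determined to within one for odd $m$. In particular, none of the three operators satisfies *H-Boundedness* in general.

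The construction spends one case on making the source contradict itself. The contradiction has many repairs, and all three operators find them equally good. For every non-empty set $T$ of the other cases, the source makes a claim $\varphi_T$ in precisely the cases of $T$.

The available repairs ensure that, for any selection, each case $c$ has a "blocking" case $d$: if $d\notin T$, the reading of $\varphi_T$ in $c$ cannot be reused. This remains true within any subset of two or more of these cases. We repeatedly keep a case and discard its blocker, and finish with half of the cases, all read differently.

## 5 An Impossibility Result

The sequence in Theorem 2 is extremely long and is tuned to three particular scoring functions. We now show that a linear bound holds whatever the scores, subject to two postulates.

Call a source *uncontested* in $\sigma$ if, in every case where it reports, all the claims made in that case have a common model. For a permutation $\pi$ of $\mathcal S$ fixing $*$, let $\pi(\sigma)$ be the result of replacing each source $i$ by $\pi(i)$.

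> **Anonymity.** $M^{\pi(\sigma)}_c=M^\sigma_c$ for all $\sigma$, $c$ and all permutations $\pi$ fixing $*$.

> **Uncontested-success.** If $\sigma$ is $*$-consistent, $i$ is uncontested in $\sigma$ and $\langle i,c,\varphi\rangle\in\sigma$, then $\varphi\in B^\sigma_c$.

*Anonymity* says that the names of ordinary sources do not affect propositional beliefs. *Uncontested-success* says that a source which has never been party to a conflict is believed. It makes no direct demand about any other source.

**Proposition 1.** *The three operators satisfy Anonymity and Uncontested-success.*

### 5.1 Duels

Let $1$ and $2$ be ordinary sources. We describe sequences that force an operator to trust exactly one of them, without being able to say which.

**Definition 4.** Let $U\subseteq\mathcal V$ with $|U|\ge2$. A sequence is a *duel on $U$* if only $*$, $1$ and $2$ report, and the following hold.

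- **(D1)** For each ordered pair of distinct $a,b\in U$ there is a case $e_{ab}$ with exactly three reports: $*$ reports $\{a,b\}$, source $1$ reports $\{a\}$, and source $2$ reports $\{b\}$. The remaining cases are *test cases*.
- **(D2)** In each test case $c$, source $*$ is silent. For $i=1,2$, the set $A_{i,c}$ of valuations in $U$ satisfying all of $i$'s claims in $c$ is non-empty.
- **(D3)** Each formula is reported equally many times by $1$ and by $2$.
- **(D4)** For some $a\in U$, each of $1$ and $2$ reports $\{a\}$ in at least two cases.

Every duel is $*$-consistent. Condition (D4) follows from (D1) when $|U|\ge3$.

**Lemma 2.** *Suppose an additive operator satisfies Anonymity and Uncontested-success, and let $\sigma$ be a duel on $U$. Then $M_{e_{ab}}=\{a,b\}$ for all distinct $a,b\in U$, and for each test case $c$,*

$$M_c\cap U=A_{1,c}\cup A_{2,c}.$$

Neither source is uncontested in a duel. However, additive scores do not change when reports are moved between cases. By moving reports we can make either source uncontested while keeping a given optimal profile optimal. This is how *Uncontested-success* comes to constrain the outcome of the duel.

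**Example 2.** Let $\mathcal P=\{x\}$ and $U=\mathcal V$. Apart from tautologies reported by $*$, the story in the introduction is the duel

| | patient 1 | patient 2 | patient 3 |
|---|---|---|---|
| Dr. A | $x$ | $\neg x$ | $x$ |
| Dr. B | $\neg x$ | $x$ | $x$ |

By Lemma 2, $x$ is believed of patient 3, and nothing non-trivial is believed of the others.

**Theorem 3.** *Suppose there are at least two ordinary sources. An additive operator satisfying Anonymity and Uncontested-success is case-independent-selective if and only if $m\le2$. For $m\ge3$ it violates an instance of H-Boundedness with $|H|=2$.*

Each of the three assumptions on the operator is needed.

**Proposition 2.** *For any two of additivity, Anonymity and Uncontested-success, there is a case-independent-selective profile-based operator with those two properties.*

### 5.2 Many cases

Larger duels give a bound that is linear in the number of cases.

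**Theorem 4.** *For every $\varepsilon>0$ there is a constant $\kappa$ with the following property. Suppose there are at least two ordinary sources, $m\ge\kappa$, and $|\mathcal P|\ge2\log_2\log_2m+\kappa$. Then there are a $*$-consistent sequence $\sigma$ of length at most $\kappa m\log_2 m$ and a set $D$ of at least $m-\kappa(\log_2m)^4$ cases such that, for every additive operator satisfying Anonymity and Uncontested-success:*

1. *no selection for $\sigma$ is uniform on any three cases of $D$;*
2. $\operatorname{dep}(\sigma)\ge(1/4-\varepsilon)m$.

Suppose we wish to divide the cases into groups and be case independent within each group. By part 1, *every* operator in the class needs $(1/2-o(1))m$ groups, which asymptotically matches Theorem 1. Part 2 shows that the cost stays linear even if each claim may use its own grouping.

The number of variables is optimal up to a factor of $2+o(1)$. There are only $2^{2^{|\mathcal P|}}$ possible readings, so a linear lower bound requires $|\mathcal P|\ge\log_2\log_2m-O(1)$.

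## 6 Related Work

**Selective change.** Selective revision is due to Fermé and Hansson (1999). Booth and Hunter (2018) show that revision filtered through a known trust partition is selective. Their observation explains why case independence holds when $\mathcal O_\sigma$ is a single profile: read $\langle i,\varphi\rangle$ as $\Pi_i[\varphi]$. Our lower bounds arise when several profiles are tied. Aravanis and Koutras (2026) let the weakening of an input vary with the initial world in belief update, and give semantic and axiomatic characterisations. Our concern is instead the number of weakenings required.

**Unknown expertise.** The closest work is SB, from which we take the framework, the operators and the question; see also the thesis of Singleton (2022). We know of no earlier answer to the question, or of any bound on case dependence beyond the trivial ones.

SB's impossibility result (their Proposition 10) also plays two symmetric sources against each other. It concerns the postulate *Strong-cond-success* for conditioning operators, and excess-min escapes it. Theorem 3 covers excess-min as well. Liberatore (2016) studies merging when reliability must be inferred from the reports, and likewise takes the disjunction of the outcomes that remain possible.

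**Combinatorial tools.** The self-contradiction in Theorem 2 uses the duality between a set family and its transversals (Edmonds and Fulkerson 1970). The separation of triples in part 1 of Theorem 4 is inspired by perfect hash codes (Körner and Marton 1988). Part 2 adapts the rectangle-counting method of communication complexity (Kushilevitz and Nisan 1997). The only external result used in the appendix is Hoeffding's inequality.

## 7 Conclusion

**Summary.** With enough variables, the trivial bound of $m$ readings for SB's three operators can be improved by a factor of two and no more. The obstruction is not peculiar to their scores. With two ordinary sources, every additive operator that is anonymous and believes uncontested sources needs linearly many readings in the worst case. Expertise may be fixed across cases, but uncertainty about who has it cannot in general be expressed by a fixed weakening of each report.

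**Future work.** Two quantitative gaps remain. For odd $m$, Theorems 1 and 2 differ by one. For an arbitrary operator covered by Theorem 4, we have only placed the asymptotic worst case of $\operatorname{dep}(\sigma)/m$ between $1/4$ and $1/2$. Our lower bounds also leave aside operators with prior knowledge, and score-based operators whose finite scores depend on cases or valuations. Moving reports between cases need not preserve such scores, so a different argument would be required.

## A Proofs

### A.1 Proof of Lemma 1

Since $M_c$ is the intersection of the readings in $c$, some claim $\langle i,\varphi\rangle$ in $c$ has $v\notin f(i,c,\varphi)$. As $\varphi\subseteq f(i,c,\varphi)$, the claim is false at $v$. If it is made in $d$ with the same reading, then $M_d\subseteq f(i,d,\varphi)=f(i,c,\varphi)$, so $v\notin M_d$. ∎

### A.2 Proof of Theorem 1

For a report $\langle i,c,\varphi\rangle$ with $c$ in the group $J$, put

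$$f(i,c,\varphi)=\varphi\cup\bigcup\{M_d \mid d\in J,\ \langle i,\varphi\rangle\in\sigma{\upharpoonright}d\}.$$

This depends on $c$ only through $J$, and it contains both $\varphi$ and $M_c$. It remains to show that a valuation $v$ lying in all the readings in $c$ belongs to $M_c$.

Suppose $v\notin M_c$. Since $\mathcal O_\sigma\ne\emptyset$ and true claims are sound, (1) shows that some claim in $c$ is false at $v$. The reading of any such claim contains $v$. By the definition of $f$, the group is therefore $J=\{c,d\}$ with $v\in M_d$, and every claim in $c$ that is false at $v$ is also made in $d$.

Choose $\Pi\in\mathcal O_\sigma$ with $v\in Z_d(\Pi)$. Each claim in $c$ is true at $v$ or made in $d$, and so is sound at $v$ under $\Pi$. Hence $v\in Z_c(\Pi)\subseteq M_c$, a contradiction.

Finally, $\mathcal C$ can be partitioned into $\lceil m/2\rceil$ groups of size at most two, and a claim has at most one reading per group. ∎

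### A.3 Proof of Theorem 2

Fix an ordinary source $i$ and a case $e$. Put $D=\mathcal C\setminus\{e\}$ and $k=m-1$. Choose $k^2+k=m(m-1)$ distinct variables, named $x_{j,c}$ and $y_j$ for $1\le j\le k$ and $c\in D$. The $j$th *row* of a valuation $v$ is

$$\operatorname{row}_j(v)=\{c\in D\mid x_{j,c}\text{ is true at }v\}.$$

Call $v$ a *base* valuation if all the $y_j$ are false at $v$. For a base valuation $v$, let $v^j$ be obtained by making $y_j$ true, and call $\{v,v^j\}$ a *link*. Each $v^j$ belongs to exactly one link.

For non-empty $T\subseteq D$, let $\varphi_T$ be false at exactly the following valuations:

- each base valuation $v$ that has a row equal to $T$;
- each $v^j$ with $v$ a base valuation and $\operatorname{row}_j(v)=T$.

Then

$$\{v,v^j\}\cap\varphi_T=\emptyset\iff\operatorname{row}_j(v)=T. \tag{2}$$

A valuation whose rows are all empty satisfies every $\varphi_T$.

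The sequence $\sigma$ consists of the following reports, all by $i$.

1. For each non-empty $T\subseteq D$, the formula $\varphi_T$ is reported in each case of $T$.
2. In case $e$, every set of valuations that meets all links is reported.
3. In case $e$, further copies of the sets $\mathcal V\setminus\{v^j\}$ are reported, as follows. For a link $\ell$, let $w(\ell)$ count the reports whose formula contains exactly one element of $\ell$. An extra copy of $\mathcal V\setminus\{v^j\}$ raises $w(\{v,v^j\})$ by one and leaves $w$ unchanged on all other links. We add copies until $w$ takes the same value $w_0$ on all links.

The sets in item 3 meet all links, so they introduce no new claims. By (2), no $\varphi_T$ is reported in $e$.

**Claim 1.** *A profile $\Pi$ is feasible if and only if some cell of $\Pi_i$ contains a link.*

*Proof.* The claims in any case of $D$ have a common model, so only $e$ matters. A cell containing a link meets every set reported in $e$, and so lies in $Z_e(\Pi)$. If a cell $Q$ contains no link, then $\mathcal V\setminus Q$ meets all links and is reported in $e$. Since $\Pi_i[\mathcal V\setminus Q]=\mathcal V\setminus Q$, the cell $Q$ is disjoint from $Z_e(\Pi)$. ∎

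**Claim 2.** *For each of the three operators, each base valuation $v$ and each $c\in D$,*

$$v\notin M_c\iff c\in\operatorname{row}_j(v)\text{ for all }j.$$

*Proof.* For a link $\ell$, let $\Pi^\ell$ be the profile in which $\ell$ is the only non-singleton cell of $i$ and all other sources have the unit partition. We first show that

$$v\in M_c\iff v\in Z_c(\Pi^\ell)\text{ for some link }\ell. \tag{3}$$

For part-based-cond, Claim 1 shows that the optimal profiles are exactly the $\Pi^\ell$.

For var-based-cond, Claim 1 shows that in any feasible profile $i$ lacks expertise on some $y_j$. Each $\Pi^\ell$ has score $1$ and is therefore optimal. In any optimal $\Pi$, source $i$ has expertise on all variables except one $y_j$. The cell of $v$ in $\Pi_i$ is then contained in $\ell=\{v,v^j\}$. So $v\in Z_c(\Pi)$ implies $v\in Z_c(\Pi^\ell)$.

For excess-min, the score of $\Pi^\ell$ is $w(\ell)=w_0$. Let $\Pi$ be feasible, and let $\ell$ be a link inside a cell of $\Pi_i$. Then $\Pi_i[\varphi]\supseteq\Pi^\ell_i[\varphi]$ for all $\varphi$. Hence the score of $\Pi$ is at least $w_0$, with equality only if $\Pi_i[\varphi]=\Pi_i^\ell[\varphi]$ for every reported $\varphi$. Thus every $\Pi^\ell$ is optimal, and every optimal $\Pi$ has $Z_c(\Pi)=Z_c(\Pi^\ell)$ for some $\ell$.

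This proves (3). If $v\in Z_c(\Pi^\ell)$ and $v\notin\ell$, then $v$ satisfies all claims in $c$, and any link through $v$ would serve equally well. So $v\in M_c$ if and only if some link $\{v,v^j\}$ meets every $\varphi_T$ with $c\in T$. By (2), this holds if and only if $c\notin\operatorname{row}_j(v)$ for some $j$. ∎

Now fix one of the three operators and a selection $f$ for $\sigma$. For $c\in T$, write $f_T(c)=f(i,c,\varphi_T)$.

**Claim 3.** *Let $R\subseteq D$ with $|R|\ge2$, and let $c\in R$. There is $d\in R\setminus\{c\}$ such that, for every $T\subseteq D$ with $c\in T$ and $d\notin T$,*

$$f_T(c)\ne f_T(c')\qquad\text{for all }c'\in(T\cap R)\setminus\{c\}.$$

*Proof.* Suppose not. Then for each $d\in R\setminus\{c\}$ there is a set $T_d$, containing $c$ but not $d$, such that the reading of $\varphi_{T_d}$ in $c$ recurs in some case of $R\setminus\{c\}$.

There are at least one and at most $k$ of these sets. Choose a base valuation $v$ whose rows are precisely the sets $T_d$, with repetitions if necessary. Every row contains $c$, while each $d\in R\setminus\{c\}$ is missing from some row. By Claim 2, $v\notin M_c$, and $v\in M_d$ for all $d\in R\setminus\{c\}$.

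Apply Lemma 1 to $v$ and $c$. The claim it provides is false at $v$, so its formula is one of the $\varphi_{T_d}$. Its reading in $c$ recurs in some $c'\in R\setminus\{c\}$. Hence $v\notin M_{c'}$, a contradiction. ∎

Start with $R_1=D$. While $|R_s|\ge2$, choose any $c_s\in R_s$, take $d_s$ as in Claim 3, and put $R_{s+1}=R_s\setminus\{c_s,d_s\}$. If a single case is left at the end, take it as the last $c_s$.

Let $T$ be the set of all the $c_s$. Then $|T|=\lceil k/2\rceil=\lfloor m/2\rfloor$, and $T$ contains no $d_s$. For $s<s'$ we have $c_{s'}\in(T\cap R_s)\setminus\{c_s\}$, so Claim 3 gives $f_T(c_s)\neq f_T(c_{s'})$. The claim $\langle i,\varphi_T\rangle$ therefore has a different reading in each case where it is made. ∎

### A.4 Proof of Proposition 1

Renaming the ordinary sources in both the sequence and the profile preserves the sets $Z_c$ and all three scores. This gives *Anonymity*.

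For *Uncontested-success*, let $i$ be uncontested and $\Pi$ optimal. By (1) it suffices to show that $\Pi_i[\varphi]=\varphi$ for every formula $\varphi$ reported by $i$.

Replace $\Pi_i$ by the unit partition. The result is feasible: in the cases where $i$ reports, all claims have a common model, and the other cases are unaffected. Each of the three scores is a sum of non-negative terms, one per source. Each term depends only on that source's partition and reports, and vanishes at the unit partition. By optimality, the term of $i$ vanishes at $\Pi_i$.

For var-based-cond and part-based-cond this means that $\Pi_i$ is the unit partition. For excess-min it means that $\Pi_i[\varphi]\setminus\varphi$ is empty for each $\varphi$ reported by $i$. ∎

### A.5 Proof of Lemma 2

Say that $\Pi$ *blinds* source $i$ if $U$ lies within one cell of $\Pi_i$. By (D1) and (D2), every formula reported in a duel has a model in $U$. So all claims of a blinded source are sound at all points of $U$.

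**Claim 4.** *A profile is feasible for a duel on $U$ if and only if it blinds $1$ or blinds $2$.*

*Proof.* If $\Pi$ blinds $2$, then $a\in Z_{e_{ab}}(\Pi)$, and $A_{1,c}\subseteq Z_c(\Pi)$ for every test case $c$. So $\Pi$ is feasible. The argument for source $1$ is symmetric.

Conversely, let $\Pi$ be feasible. The set $Z_{e_{ab}}(\Pi)$ contains $a$ or $b$. If it contains $a$, then $a$ and $b$ share a cell of $\Pi_2$. If it contains $b$, they share a cell of $\Pi_1$.

Suppose $\Pi$ does not blind $1$. Two points of $U$ in different cells of $\Pi_1$ share a cell of $\Pi_2$. Two points of $U$ in the same cell of $\Pi_1$ each share a cell of $\Pi_2$ with any point of $U$ outside that cell, and such a point exists. Hence $\Pi$ blinds $2$. ∎

**Claim 5.** *Let $\sigma$ be a duel on $U$ and $\Pi\in\mathcal O_\sigma$. If $\Pi$ blinds $2$, then $Z^\sigma_{e_{ab}}(\Pi)=\{a\}$ for all distinct $a,b\in U$, and $Z^\sigma_c(\Pi)\cap U=A_{1,c}$ for all test cases $c$. If $\Pi$ blinds $1$, the corresponding sets are $\{b\}$ and $A_{2,c}$.*

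*Proof.* By symmetry assume that $\Pi$ blinds $2$. The inclusions $\supseteq$ were shown in Claim 4.

Take $a_0$ as in (D4), choose $b_0\in U\setminus\{a_0\}$, and put $e=e_{a_0b_0}$. Form $\sigma'$ from $\sigma$ by two moves:

- move the report of $1$ in $e$ to another case in which $1$ already reports $\{a_0\}$;
- move every report of $2$ to $e$.

The reports of $*$ are unchanged, so $\sigma'$ is $*$-consistent. In $\sigma'$, each case other than $e$ contains just the claims of $*$ and $1$ that it contained in $\sigma$. These have a common model by (D1) and (D2). Source $1$ is silent in $e$, so it is uncontested in $\sigma'$.

In $\sigma'$, source $2$ reports $\{u\}$ in case $e$ for every $u\in U$. Any profile feasible for $\sigma'$ therefore blinds $2$, and is feasible for $\sigma$ by Claim 4. Also, $\Pi$ itself is feasible for $\sigma'$, because $a_0\in Z^{\sigma'}_e(\Pi)$ and the claims in each other case have a common model. Additivity gives $r_{\sigma'}=r_\sigma$. Since $\Pi$ minimises this score over the profiles feasible for $\sigma$, it follows that $\Pi\in\mathcal O_{\sigma'}$.

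Let $c\ne e$ be any case, and let $\varphi$ be reported by $1$ in $c$. Using (1) and *Uncontested-success* for $\sigma'$,

$$Z^\sigma_c(\Pi)\subseteq Z^{\sigma'}_c(\Pi)\subseteq M^{\sigma'}_c\subseteq\varphi.$$

This proves the required inclusion $\subseteq$ in all cases except $e$.

In particular, $a_0\notin Z^\sigma_{e_{b_0a_0}}(\Pi)$. The claims of $*$ and $2$ in that case are true at $a_0$, so $a_0$ and $b_0$ lie in different cells of $\Pi_1$. Hence $b_0\notin Z^\sigma_e(\Pi)$, and $Z^\sigma_e(\Pi)=\{a_0\}$. ∎

By (1) and Claims 4 and 5, it remains to show that $\mathcal O_\sigma$ contains a profile blinding $1$ and a profile blinding $2$. Suppose otherwise; by symmetry, say that all optimal profiles blind $2$. Then $M^\sigma_{e_{ab}}=\{a\}$.

Let $\pi$ exchange sources $1$ and $2$. The sequence $\pi(\sigma)$ is again a duel on $U$, with the roles of $e_{ab}$ and $e_{ba}$ exchanged. By Claim 4 it has the same feasible profiles as $\sigma$. By (D3), $r_{\pi(\sigma)}=r_\sigma$. So $\mathcal O_{\pi(\sigma)}=\mathcal O_\sigma$, and all these profiles blind $2$.

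In $\pi(\sigma)$, source $1$ reports $\{b\}$ in the case $e_{ab}$. Claim 5, applied to $\pi(\sigma)$, gives $M^{\pi(\sigma)}_{e_{ab}}=\{b\}$. This contradicts *Anonymity*. ∎

### A.6 Proof of Theorem 3

If $m\le2$, apply Theorem 1.

If $m\ge3$, take distinct valuations $a,b$ and distinct cases $e_{ab},e_{ba},c$. Fill the first two cases as in (D1). Let both $1$ and $2$ report $\{a\}$ in $c$, and leave all other cases empty. Each of the two sources reports $\{a\}$ twice, in different cases, and $\{b\}$ once. So this is a duel on $\{a,b\}$.

By Lemma 2, $b\in M_{e_{ab}}\cap M_{e_{ba}}$ and $b\notin M_c$. The two claims in $c$ are $\langle1,\{a\}\rangle$, which is also made in $e_{ab}$, and $\langle2,\{a\}\rangle$, which is also made in $e_{ba}$. Thus *H-Boundedness* fails for $H=\{e_{ab},e_{ba}\}$. By Lemma 1, every selection gives one of these claims two different readings. ∎

### A.7 Proof of Proposition 2

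If $\mathcal O_\sigma=\{\Pi\}$, then (1) shows that $f(i,c,\varphi)=\Pi_i[\varphi]$ is a selection uniform on $\mathcal C$.

*Without Anonymity.* Let $\delta=0$, and let $r_0$ be an injective ranking of the profiles that preserves the strict preferences of part-based-cond. For $*$-consistent $\sigma$ there is then exactly one optimal profile. It is also optimal for part-based-cond, so *Uncontested-success* follows from Proposition 1.

*Without Uncontested-success.* Take weak-mb, which is additive and anonymous. For $*$-consistent $\sigma$, the profile giving every ordinary source the partition $\{\mathcal V\}$ is optimal. Hence $M_c$ is the intersection of the claims of $*$ in $c$. Read those claims literally, and read all others as $\mathcal V$.

*Without additivity.* For $*$-consistent $\sigma$, let $\mathcal O_\sigma=\{\Pi\}$, where $\Pi$ gives the unit partition to $*$ and to all uncontested sources, and $\{\mathcal V\}$ to the rest. For other sequences let $\mathcal O_\sigma=\emptyset$.

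This profile is feasible. If the claims in a case have a common model, that model lies in $Z_c(\Pi)$. Otherwise every ordinary source reporting in the case has the partition $\{\mathcal V\}$, and any model of the claims of $*$ will do. Both postulates hold by construction. ∎

### A.8 Proof of Theorem 4

We may assume $\varepsilon<1/4$. Choose an integer $t\ge3$, and then $0<\eta<1/16$, such that

$$\gamma:=\frac{1/4-3\eta-2^{1-t}}{1+2t\eta}>\frac14-\varepsilon.$$

Put $L=\lceil t\eta^{-2}\ln m\rceil$. Implicit constants below depend only on $\varepsilon$, and $\kappa$ is taken sufficiently large.

The assumption on $|\mathcal P|$ allows us to choose a set of $L^2+1$ valuations

$$U=\{u_0\}\cup\{u_{xy}\mid 1\le x,y\le L\}.$$

Reserve $L^2(L^2+1)$ cases for the $e_{ab}$, and one further case $g$. Let $D$ consist of the remaining $k=m-O(\log^4m)$ cases.

**Claim 6.** *There are sets $T_1,\dots,T_L\subseteq D$ such that, writing $N(J)=|\{x\mid J\subseteq T_x\}|$, every $J\subseteq D$ with $1\le|J|\le t$ satisfies*

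$$\bigl|N(J)-2^{-|J|}L\bigr|\le\eta L.$$

*Proof.* Choose the $T_x$ independently and uniformly at random. Then $N(J)$ is binomial with parameters $L$ and $2^{-|J|}$. Hoeffding's inequality (1963) states that a sum of $L$ independent $\{0,1\}$-valued variables deviates from its mean by more than $\eta L$ with probability at most $2\exp(-2\eta^2L)$. Here this is at most $2m^{-2t}$. There are at most $m^t$ sets $J$ to consider, and $2m^{-t}<1$. ∎

Define

$$\alpha_x=\mathcal V\setminus\{u_{xy}\mid 1\le y\le L\},\qquad \beta_y=\mathcal V\setminus\{u_{xy}\mid 1\le x\le L\}.$$

Let $\sigma$ consist of the reports required by (D1), together with the following for all $x$ and $y$:

- source $1$ reports $\alpha_x$ in each case of $T_x$;
- source $2$ reports $\beta_y$ in each case of $T_y$;
- in case $g$, source $1$ reports $\beta_y$ exactly $|T_y|$ times, and source $2$ reports $\alpha_x$ exactly $|T_x|$ times.

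All the $\alpha_x$ and $\beta_y$ contain $u_0$, which gives (D2). The reports in $g$ ensure (D3), and (D4) holds because $|U|\ge3$. So $\sigma$ is a duel on $U$. Its length is $O(L^4+Lm)=O(m\log m)$, and it does not depend on the operator.

Fix an additive operator satisfying the two postulates. For $c\in D$, we have $u_{xy}\notin A_{1,c}$ exactly when $c\in T_x$, and $u_{xy}\notin A_{2,c}$ exactly when $c\in T_y$. Lemma 2 gives

$$u_{xy}\notin M_c\iff c\in T_x\cap T_y. \tag{4}$$

Fix a selection $f$. Partition $T_x$ into *blocks* according to the reading of $\langle1,\alpha_x\rangle$, and write $J^1_x(c)$ for the block containing $c$. Likewise partition $T_y$ according to the reading of $\langle2,\beta_y\rangle$, with blocks $J^2_y(c)$.

For $c\in T_x\cap T_y$, the only claims in $c$ that are false at $u_{xy}$ are $\langle1,\alpha_x\rangle$ and $\langle2,\beta_y\rangle$. Lemma 1 and (4) therefore give

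$$c\in T_x\cap T_y\implies J^1_x(c)\subseteq T_y\ \text{ or }\ J^2_y(c)\subseteq T_x. \tag{5}$$

*Part 1.* Let $c,d,d'\in D$ be distinct. By Claim 6,

$$N(\{c,d\})-N(\{c,d,d'\})\ge(1/8-2\eta)L>0.$$

So some $T_x$ contains $c$ and $d$ but not $d'$. Similarly, some $T_y$ contains $c$ and $d'$ but not $d$. If $f$ were uniform on $\{c,d,d'\}$, we would have $d\in J^1_x(c)\setminus T_y$ and $d'\in J^2_y(c)\setminus T_x$. This contradicts (5).

*Part 2.* Suppose $f$ gives every claim at most $\rho$ readings. We count the triples $(c,x,y)$ with $c\in T_x\cap T_y$. By Claim 6, their number is

$$\sum_{c\in D}N(\{c\})^2\ge k(1/2-\eta)^2L^2\ge k(1/4-\eta)L^2. \tag{6}$$

By (5), each triple can be charged to a block. Either $c$ lies in a block $J$ of the partition for $\langle1,\alpha_x\rangle$ with $J\subseteq T_y$, or $c$ lies in a block $J$ of the partition for $\langle2,\beta_y\rangle$ with $J\subseteq T_x$. We regard blocks of different partitions as distinct. A block $J$ is then charged at most $|J|\,N(J)$ times.

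The $2L$ partitions have at most $2L\rho$ blocks in all, and the sizes of these blocks sum to at most $2Lk$. If $|J|\le t$, then

$$|J|\,N(J)\le|J|\,(2^{-|J|}+\eta)L\le(1/2+t\eta)L.$$

If $|J|>t$, applying Claim 6 to a $t$-element subset of $J$ gives $N(J)\le(2^{-t}+\eta)L$. The number of triples is therefore at most

$$2L\rho\,(1/2+t\eta)L+2Lk\,(2^{-t}+\eta)L.$$

Comparing this with (6) and dividing by $L^2$, we obtain

$$\rho\,(1+2t\eta)\ge k\,(1/4-3\eta-2^{1-t}),$$

that is, $\rho\ge\gamma k$. Since $\gamma>1/4-\varepsilon$ and $k=m-O(\log^4m)$, it follows that $\rho\ge(1/4-\varepsilon)m$ for all sufficiently large $m$. ∎
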